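# Transfer Without CPU Types in Vehicular Edge Computing: Minimax Regret of Bernoulli Mortal Bandits, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vehicle can reuse what it learned from departed edge nodes if every node announces a CPU type that determines its cost distribution. We study what is achievable without this assumption. Each node has a hidden load drawn from an unknown nonparametric population law. Its computation costs are Bernoulli with the load as mean, and loads are bounded away from 0 and 1. Nodes carry one of $S$ labels, which may be uninformative, and stay for at most $L$ tasks. Arrivals, departures and bounded communication costs follow an otherwise arbitrary exogenous process, for which the vehicle holds a forecast with Kullback–Leibler error at most $D$. We give an algorithm whose regret over $T$ tasks is $\mathcal O(\sqrt{(S+D)LT}\,\ln^8T)$ against the optimal policy that knows the population and mobility laws. The bound does not depend on the number of nodes or of hidden types. For $2\le L\le T$, we prove a worst-case lower bound of order $\min\{T,\sqrt{(S+D)LT}\}$. The guarantee is statistical, and we do not claim computational efficiency.**

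***Index Terms*—Empirical Bayes, minimax regret, mortal bandits, task offloading, vehicular edge computing.**

## I. Introduction

In vehicular edge computing (VEC), a task vehicle (TaV) offloads work to neighbouring edge nodes (ENs), whose computing capability it discovers only by using them. ENs keep arriving and leaving, so much of this knowledge soon expires. The central question is how much of it can be carried over to the ENs that come next.

Most guarantees treat each EN as a separate arm. The regret bounds for volatile ENs in [2] and for arriving arms in [3] grow with the turnover of arms, and they are not sublinear under a constant arrival rate. Zhang *et al.* [1] escape this dependence by assuming that each EN belongs to one of finitely many known types, and that ENs of one type are statistically identical. However, two vehicles with the same processor may carry very different loads, and a vehicle may not disclose its processor at all.

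Without exact types, departed ENs still teach the TaV about the *population* from which new ENs are drawn. This is the empirical Bayes viewpoint of Robbins [4], recently applied to estimation from adaptive experiments in [5]. The guarantees for mortal arms in [6], [7] take the population law as known. Work on learning a prior [8], [9] uses separate episodes and mainly competes with a prescribed rule such as Thompson sampling. Kwon *et al.* [10] compete with the optimal policy, but in separate episodes with finitely many latent environments. Regret bounds for restless bandits [11], [12] concern a fixed collection of finite-state arms. These results do not cover a stream of overlapping contacts in which the population and mobility laws are both unknown.

In this paper, we determine the minimax regret of that problem up to logarithmic factors. We assume Bernoulli computation costs with means bounded away from 0 and 1, bounded communication costs, exogenous mobility, and contacts of at most $L\ge2$ tasks. The benchmark is the optimal policy that knows both laws. With $S$ labels and a mobility forecast of error at most $D$, the rate is

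$$\min\Big\{T,\ \sqrt{(S+D)LT}\Big\}.$$

The case $S=1$ has no labels at all. Thus, for this benchmark, transfer between vehicles needs neither known types nor finitely many types. Moreover, the lower bound in $S$ holds with only one unknown number per label, so in the worst case an entire unknown distribution costs only logarithmic factors more.

The algorithm uses optimism and self-normalized confidence sets [13], and its analysis tracks the sensitivity of the value function, in the spirit of [14]. Polynomial approximation of binomial mixtures appears in [15], and monotonicity arguments for Bayesian bandits are classical [16]. The main new step is a bound showing that later observations of an EN matter less, at exactly the rate needed to offset the finer population structure that they reveal. We combine it with a rule that feeds the planner synthetic observations once real ones leave the well-estimated region.

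## II. System Model

### A. VEC System Model

The TaV generates tasks $t=1,\dots,T$, where $T\ge3$. Before task $t$, it observes a record $\omega_t$ containing:

- the finite set $\mathcal M^t$ of accessible ENs;
- a label $i_m\in\{1,\dots,S\}$ for each EN $m$, fixed over time;
- a known cost $y_m^t\in[0,\bar y]$ for each $m\in\mathcal N^t=\mathcal M^t\cup\{0\}$, where $\bar y\ge1$.

The record may also contain side information such as routes. For an EN, $y_m^t$ is the communication cost, and $y_0^t$ is the whole cost of local execution.

Write $h_t=(\omega_1,\dots,\omega_t)$. The *trace* $h_T$ takes values in a standard Borel space, has law $P$, and is unaffected by the TaV's decisions. Contacts last at most $L\le T$ tasks:

$$m\in\mathcal M^t\cap\mathcal M^u\ \Longrightarrow\ |t-u|<L. \tag{1}$$

We assume no stationarity, no mixing, and no bound on the number of ENs.

Fix $\kappa\in(0,1/4]$ and let $\Theta=[\kappa,1-\kappa]$. Given the trace, the ENs have independent hidden loads $\theta_m\sim G_{i_m}$, where $G=(G_1,\dots,G_S)$ consists of arbitrary unknown laws on $\Theta$. A task sent to EN $m$ returns an independent outcome $x_t\sim\mathrm{Bernoulli}(\theta_m)$, which the TaV observes. This is the normalized computation cost of a CPU with two operating states. For local execution, set $x_t=0$. As in [1], choosing $m_t\in\mathcal N^t$ costs

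$$f_t=x_t+y^t_{m_t}.$$

Throughout, $C$ denotes constants that depend only on $\kappa$ and $\bar y$.

### B. Problem Formulation

A policy chooses $m_t$ from $h_t$, its past outcomes and private randomness, with the aim of minimizing $\mathbb E\sum_t f_t$. The TaV knows $T,S,L,\kappa$. It also holds a *forecast* $Q$, which is a law on traces satisfying the conditions above, and a number $D\ge0$ such that

$$\mathrm{KL}(P\,\|\,Q)\le D. \tag{2}$$

Three cases illustrate (2).

- If $P$ is known, for example a fixed schedule, then $Q=P$ and $D=0$.
- If $P$ is one of $N$ candidates, their uniform mixture gives $D=\ln N$.
- Suppose the local cost is fixed, and each task's arrivals announce one of $k$ patterns of labels, access times and costs, drawn i.i.d. from an unknown law. The uniform mixture over all such laws gives $D=(k-1)\ln(T+1)$.

### C. The Oracle Benchmark and the Regret

No policy can in general approach an oracle that sees every $\theta_m$. For example, let $L=1$ and $y_0^t=1/2$, with one new EN per task that has no communication cost and a load uniform on $\{1/4,3/4\}$. That oracle pays $3/8$ per task, whereas every policy pays $1/2$.

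We therefore compare with the best policy that knows $G$ and $P$. Let $\mathrm{OPT}(G,P)$ be the infimum of the expected total cost over such policies, and define

$$R(T)=\mathbb E\Big[\sum_{t=1}^T f_t\Big]-\mathrm{OPT}(G,P).$$

When every $G_i$ is a point mass, the label determines the load, and this benchmark is the oracle of [1].

## III. The Online Learning Algorithm

### A. Algorithm Structure

Let $\Lambda=\ln(eT^3/\kappa)$. Let $\mathcal G$ be the set of laws on $\Theta$ that dominate $T^{-2}$ times the uniform law. The algorithm searches over $\mathcal G^S$, although the true $G$ need not lie there.

The *state* of an EN is $z=(i,n,s)$, consisting of its label, its number of uses, and its number of outcomes equal to 1. Its *level* is $\lfloor\log_2(n+1)\rfloor$. Let $\mu_G(z)$ be the posterior mean of its load under $G$, which is also the probability that its next outcome is 1. The algorithm learns this function through the following representation.

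*Lemma 1:* For each $j$, the states of level $j$ with $n<L$ can be partitioned into at most $CS\Lambda^{3/2}2^{j/2}$ cells. There are features $\phi(z)\in\mathbb R^p$, with $p\le C\Lambda^2$ and $\|\phi(z)\|\le1$, such that the following holds. For every $G\in\mathcal G^S$ and every cell, some $w$ with $\|w\|\le6$ satisfies $|\mu_G(z)-w^\top\phi(z)|\le1/T$ throughout the cell. The cells and features do not depend on $G$.

*Proof:* See Appendix A. ∎

Time is divided into blocks of $L+H$ tasks, the last possibly shorter, where

$$H=\Big\lceil\sqrt{LT/((S+D)\Lambda^6)}\Big\rceil .$$

The first $L$ tasks of a block are executed locally. By (1), no EN is then used in two blocks. The remaining tasks $t_0,\dots,t_1$ are planned.

Let $\sigma$ list the states of all ENs, and let $\mathbf 0$ be the list in which none has been used. For a candidate population $G'$, the optimal cost-to-go within the block under the forecast satisfies $V^{G'}_{t_1+1}=0$ and

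$$V_t^{G'}(h_t,\sigma)=\min_{m\in\mathcal N^t}\big\{y_m^t+\mu\,(1+W^1)+(1-\mu)W^0\big\}. \tag{3}$$

Here $\mu=\mu_{G'}(\sigma(m))$, and $W^x$ is the expectation of $V_{t+1}^{G'}$ under $Q(\cdot\mid h_t)$ after outcome $x$ is recorded for $m$. For $m=0$, take $\mu=0$ and leave $\sigma$ unchanged. Ties are broken by a fixed rule.

Each cell $c$ keeps a matrix $\Sigma_c$ and a vector $b_c$. Put $\beta=7+\sqrt{p\ln(1+T)+5\ln T}$, so that $\beta^2\le C\Lambda^3$. The confidence set $\mathcal C$ contains every $G'\in\mathcal G^S$ such that

$$\big|\mu_{G'}(z)-b_c^\top\Sigma_c^{-1}\phi(z)\big|\le\beta\|\phi(z)\|_{\Sigma_c^{-1}}+1/T \tag{4}$$

for all cells $c$ and all $z\in c$. This set is weakly compact, and $V^{G'}$ is continuous in $G'$. If $\mathcal C$ is empty, replace it by $\mathcal G^S$.

**Algorithm 1: Empirical Bayes Offloading**

Initialize $\Sigma_c=I$ and $b_c=0$ for all cells. In each block:

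1. Execute the first $L$ tasks locally.
2. After seeing $\omega_{t_0}$, choose $\tilde G\in\mathcal C$ minimizing $V^{\tilde G}_{t_0}(h_{t_0},\mathbf 0)$. Set $\sigma=\mathbf 0$, and set a meter $u_j=0$ for every level $j$.
3. For $t=t_0,\dots,t_1$, choose the minimizer $m$ in (3) for $\tilde G$. If $m\ne0$, let $z=\sigma(m)$ have level $j$ and cell $c$, and proceed as follows.
   - If $u_0,\dots,u_j$ are all below 1, *accept* the outcome. Set $\tilde x_t=x_t$ and add $\|\phi(z)\|^2_{\Sigma_c^{-1}}$ to $u_j$.
   - Otherwise *reject* it. Discard $x_t$ and draw $\tilde x_t\sim\mathrm{Bernoulli}(\mu_{\tilde G}(z))$.
   - In both cases, update $\sigma(m)$ with $\tilde x_t$.
4. At the end of the block, for each accepted pair $(z,x_t)$, add $\phi(z)\phi(z)^\top$ to $\Sigma_c$ and $x_t\phi(z)$ to $b_c$, where $c$ is the cell of $z$.

A meter measures how much poorly estimated territory the block has visited at its level. Once it fills, the planner receives synthetic outcomes at that level and above. At high levels this does little harm, because the load is already nearly known.

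### B. Analysis of the Regret

Level $j$ has about $2^{j/2}$ cells per label, so a direct count of parameters would lose a power of $L$. Part (b) of the next lemma removes this loss.

*Lemma 2:* Let $G'\in\mathcal G^S$.

(a) If $\sigma$ and $\sigma'$ record uses only of ENs that have appeared by task $t$, then $|V_t^{G'}(h_t,\sigma)-V_t^{G'}(h_t,\sigma')|\le L$.

(b) Suppose that (3) selects an EN that has been used $n$ times. Let $\Delta_t=W^1-W^0$ for this EN. Let $\nu_t$ be the expected number of tasks among $t,\dots,t_1$ that the optimal policy sends to it under $(G',Q)$. Then

$$\Delta_t^2\le C\Lambda^{3/2}\,\frac{L\,\nu_t}{(n+1)^{3/2}}. \tag{5}$$

*Proof:* See Appendix B. ∎

Let $U=\sum_j2^{-j/2}u_j$, evaluated at the end of a block. Each meter is at most 2, so $U\le7$.

*Lemma 3:* Fix a block and the history up to $\omega_{t_0}$, and suppose that the true $G$ lies in $\mathcal G^S$ and satisfies (4). Let $\mathbb E_Q$ denote expectation when the rest of the block's trace is drawn from $Q(\cdot\mid h_{t_0})$. Then

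$$\mathbb E_Q\Big[\sum_{t=t_0}^{t_1}f_t\Big]-V_{t_0}^G(h_{t_0},\mathbf 0)\le C\Lambda^5\big(L+H\,\mathbb E_QU\big).$$

*Proof:* See Appendix C. ∎

Summing over blocks and accounting for the forecast error gives the main result.

*Theorem 1:* In the model of Section II, for all laws $G_1,\dots,G_S$ on $[\kappa,1-\kappa]$ and every $P$ satisfying (1) and (2), Algorithm 1 has

$$R(T)\le C(\ln T)^8\sqrt{(S+D)LT}.$$

*Proof:* See Appendix D. ∎

Up to logarithmic factors, the excess cost per task is therefore at most $\epsilon$ once the horizon spans $(S+D)/\epsilon^2$ contact lengths.

## IV. Optimality of the Regret Bound

*Theorem 2:* There is a universal constant $c_0>0$ with the following property. For all $S\ge1$, $D\ge0$ and $2\le L\le T$, there is a forecast $Q$ such that every policy has

$$R(T)\ge c_0\min\Big\{T,\sqrt{(S+D)LT}\Big\}$$

for some $G$ supported on $\{1/4,3/4\}$ and some $P$ satisfying (1) and (2).

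*Proof:* See Appendix E. ∎

The proof uses two instances. In the first, the trace is known, and the TaV must decide whether rare lightly loaded ENs are common enough to be worth searching for. In the second, the population is known, and the TaV must decide whether tested ENs return often enough to be worth testing.

The first instance keeps order $L$ ENs in range at once. Theorem 2 is a worst-case statement and does not rule out better rates in sparse traffic.

## V. Conclusion

For Bernoulli costs with means bounded away from 0 and 1, bounded communication costs, and exogenous contacts of at most $L\ge2$ tasks, we determined the minimax regret against the optimal informed policy up to logarithmic factors. The rate is $\min\{T,\sqrt{(S+D)LT}\}$, whatever the number of vehicles or hidden types. Algorithm 1 solves a large dynamic program and optimizes over a confidence set. Efficient versions, CPUs with more than two states, and the exact rate in sparse traffic are not addressed here.

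## Appendix A: Proof of Lemma 1

*Posterior concentration.* Let $G\in\mathcal G^S$ and $z=(i,n,s)$ with $n\le T$. Put $\ell_z(\theta)=s\ln\theta+(n-s)\ln(1-\theta)$, and let $\hat\theta_z$ maximize it on $\Theta$, with $\hat\theta_z=1/2$ if $n=0$. Define

$$d_z(\theta)=\ell_z(\hat\theta_z)-\ell_z(\theta),\qquad r_z=\sqrt{\Lambda/(n+1)}.$$

The posterior is proportional to $e^{-d_z}\,dG_i$, and we write $\mathbb E_z$ for expectation under it.

For $n\ge1$ we have $|\ell_z'|\le n/\kappa$, so $d_z\le1$ on a subinterval of $\Theta$ of length $\kappa/n$. This interval has $G_i$-mass at least $\kappa T^{-3}$, and hence $\int e^{-d_z}dG_i\ge e^{-\Lambda}$. Together with $\ell_z''\le-n$, this gives

$$\mathbb E_ze^{d_z}\le e^\Lambda,\qquad d_z\ge n(\theta-\hat\theta_z)^2/2. \tag{6}$$

It follows that $\mathbb E_z\exp\{\Lambda(\theta-\hat\theta_z)^2/(4r_z^2)\}\le e^\Lambda$. Both statements also hold trivially for $n=0$.

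Let $Z_k$ be the state after $k$ further outcomes generated under $G$. Then $\mu_G(Z_k)$ is a conditional expectation of $\theta$, so Jensen's and Markov's inequalities give

$$\mathbb E_z(\theta-\hat\theta_z)^2\le4r_z^2,\qquad \Pr\{|\mu_G(Z_k)-\hat\theta_z|>4r_z\}\le T^{-9}. \tag{7}$$

Neither $\hat\theta_z$ nor $r_z$ depends on $G$.

*Cells.* Treat each label separately, and put $\eta=\kappa/500$. Level 0 has a single state, which forms its own cell. At level $j\ge1$ we have $2^{j-1}\le n<2^{j+1}$. Cut the range of $n$ into intervals of length $\eta2^{j-1}/\Lambda$, and the range of $s/n$ into intervals of length $\eta/\sqrt{2^j\Lambda}$. This gives the stated number of cells.

Fix a state $z_0=(i,n_0,s_0)$ in a cell. For $z$ in that cell, define

$$\xi_1=\frac{\Lambda}{\eta}\Big(\frac n{n_0}-1\Big),\qquad \xi_2=\frac{s-ns_0/n_0}{3\eta\sqrt{n_0/\Lambda}}.$$

Both lie in $[-1,1]$. Up to an additive constant, $\ell_z-\ell_{z_0}$ equals

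$$\psi_\xi(\theta)=-\frac{\eta\xi_1}{\Lambda}d_{z_0}(\theta)+3\eta\xi_2\sqrt{\frac{n_0}\Lambda}\,\big(\operatorname{logit}\theta-\operatorname{logit}\hat\theta_{z_0}\big).$$

Hence $\mu_G(z)=F(\xi)$, where $F(\xi)=\mathbb E_{z_0}[\theta e^{\psi_\xi}]/\mathbb E_{z_0}[e^{\psi_\xi}]$. At level 0, take $\xi=0$ and let $F$ be constant.

*Approximation.* Now let $\xi$ be complex with $|\xi_1|,|\xi_2|\le4$. The logit is $(2/\kappa)$-Lipschitz on $\Theta$, so (6) gives $|\psi_\xi|\le(28\eta/\kappa)(1+d_{z_0}/\Lambda)$. By convexity and Jensen's inequality,

$$\mathbb E_{z_0}|e^{\psi_\xi}-1|\le\frac{28\eta}{\kappa}\,\mathbb E_{z_0}e^{1+d_{z_0}/\Lambda}\le\frac{28\eta}\kappa e^2<\frac12 .$$

Thus $F$ is holomorphic and bounded by 3 on this polydisc. Its Taylor coefficients satisfy $|F_{kl}|\le3\cdot4^{-k-l}$.

Keep the terms with $0\le k,l<q$, where $q=\lceil\log_4(12T)\rceil$. On the cell, the error is at most $11\cdot4^{-q}\le1/T$. The choices $p=q^2$, $\phi_{kl}=\frac34(\xi_1/2)^k(\xi_2/2)^l$ and $w_{kl}=\frac43\,2^{k+l}F_{kl}$ give $\|\phi\|\le1$ and $\|w\|\le6$. ∎

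## Appendix B: Proof of Lemma 2

(a) Starting from $\sigma$, follow the optimal policy for $\sigma'$. For ENs that have already appeared, feed it synthetic outcomes generated from $\sigma'$. For all other ENs, feed it real outcomes. The simulated run has expected cost $V_t^{G'}(h_t,\sigma')$. The real run pays the same known costs, and by (1) its outcomes differ on at most $L$ tasks. Exchanging $\sigma$ and $\sigma'$ proves (a).

(b) Write $\mu=\mu_{G'}$, and let $z=(i,n,s)$ be the EN's state. Bayes' rule and (7) give

$$g_0:=\mu(i,n+1,s+1)-\mu(i,n+1,s)=\frac{\operatorname{Var}_z(\theta)}{\mu(z)(1-\mu(z))}\in[0,Cr_z^2].$$

The same identity at other states shows that $\mu$ is nondecreasing in $s$.

Start two state chains at $Z_0^x=(i,n+1,s+x)$, for $x=0,1$. Drive them by common independent uniform variables $\zeta_k$, with outcomes $X_k^x=\mathbb 1\{\zeta_k\le\mu(Z_k^x)\}$. By induction, $X_k^1\ge X_k^0$ and $g_k:=\mu(Z_k^1)-\mu(Z_k^0)\ge0$. Each $\mu(Z_k^x)$ is a martingale, so $\mathbb Eg_k=g_0$.

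Each chain is the chain from $z$ conditioned on a first outcome of probability at least $\kappa$. By (7), $\Pr\{g_k>8r_z\}\le2T^{-9}/\kappa$. Therefore

$$\mathbb Eg_k^2\le8r_zg_0+2T^{-9}/\kappa\le Cr_z^3. \tag{8}$$

A controller that observes one chain can generate the other, by drawing $\zeta_k$ from its conditional law. Simulating chain 1 from chain 0 and following the optimal policy for chain 1 shows that $W^0\le W^1$.

Conversely, simulate chain 0 from chain 1 and follow the optimal policy for chain 0. Let $N'\le L$ be the number of further uses of the EN. The event $\{k<N'\}$ is decided before $\zeta_k$ is used, so

$$0\le\Delta_t\le\mathbb E\sum_{k<L}\mathbb 1\{k<N'\}\,g_k\le\Big(\mathbb EN'\sum_{k<L}\mathbb Eg_k^2\Big)^{1/2}.$$

Outcome 0 has probability at least $\kappa$, so $\mathbb EN'\le\nu_t/\kappa$. Substituting (8) proves (5). ∎

## Appendix C: Proof of Lemma 3

We use the Donsker–Varadhan inequality [17]: for laws $\mathbb P,\mathbb P'$ and bounded $g$,

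$$\mathbb E_{\mathbb P}\,g\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln\mathbb E_{\mathbb P'}e^g. \tag{9}$$

Write $\mathbb E=\mathbb E_Q$, and put $\tilde x_t=0$ on local tasks. Let $\mathcal F_t$ contain $h_t$ and all values $\tilde x$ before task $t$. On an offloaded task, let $z_t$ be the planner's state for the chosen EN, with $n_t$ uses. Sums involving $z_t$ or $n_t$ run over offloaded tasks.

Levels and meters only increase, so after one rejection all later outcomes of that EN are rejected. Also, each EN is used in only one block. At an accepted task, $z_t$ therefore records all real outcomes of the EN, and

$$\mathbb E[x_t\mid\mathcal F_t]=\mu_G(z_t). \tag{10}$$

*Step 1: Prediction errors.* Put $\delta_t=\mu_G(z_t)-\mu_{\tilde G}(z_t)$ on accepted tasks, and $\delta_t=0$ otherwise. Both $G$ and $\tilde G$ satisfy (4), so on accepted tasks $\delta_t^2\le8\beta^2\|\phi(z_t)\|^2_{\Sigma_c^{-1}}+8/T^2$. Summing with the meters gives

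$$\sum_t\delta_t^2\le C\Lambda^4,\qquad \sum_t\frac{\delta_t^2}{\sqrt{n_t+1}}\le C\Lambda^3U+\frac8T. \tag{11}$$

Let $\Delta_t$ and $\nu_t$ be as in Lemma 2 for $\tilde G$. Telescoping (3) gives

$$\mathbb E\sum_{t=t_0}^{t_1}(\tilde x_t+y^t_{m_t})=V_{t_0}^{\tilde G}(h_{t_0},\mathbf 0)+\mathbb E\sum_t\delta_t(1+\Delta_t). \tag{12}$$

The first term on the right is at most $V_{t_0}^G(h_{t_0},\mathbf 0)$, by the choice of $\tilde G$.

*Step 2: Total sensitivity.* Let $\mathbb P$ be the law of the planner's history. Let $\tilde{\mathbb P}$ be its law if every $\tilde x_t$ were generated under $\tilde G$. By the chain rule and (11),

$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\frac{\mathbb E\sum_t\delta_t^2}{\kappa(1-\kappa)}\le C\Lambda^4.$$

Put $\alpha_t=\nu_t/(n_t+1)$ on offloaded tasks and $\alpha_t=0$ otherwise, and let $A=\sum_t\alpha_t$. Let $N_t$ count the uses of EN $m_t$ from task $t$ onward, so that $\nu_t=\tilde{\mathbb E}[N_t\mid\mathcal F_t]$.

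In the sum $\sum_{v\ge t}N_v/(n_v+1)$, each use of an EN receives total weight at most $\sum_{n<L}1/(n+1)$. Hence

$$\tilde{\mathbb E}\Big[\sum_{v\ge t}\alpha_v\,\Big|\,\mathcal F_t\Big]\le B:=H(1+\ln L).$$

We now use Khas'minskii's argument [18]. Since $A^k\le k!\sum_{v_1\le\dots\le v_k}\alpha_{v_1}\cdots\alpha_{v_k}$, successive conditioning gives $\tilde{\mathbb E}A^k\le k!B^k$. Thus $\tilde{\mathbb E}e^{A/(2B)}\le2$, and (9) gives $\mathbb EA\le CH\Lambda^5$. By (5),

$$\mathbb E\sum_t\sqrt{n_t+1}\,(1+\Delta_t)^2\le2H\sqrt L+C\Lambda^{3/2}L\,\mathbb EA\le C\Lambda^{13/2}LH. \tag{13}$$

Apply the Cauchy–Schwarz inequality to (11) and (13), and use $H\le T$. This gives

$$\mathbb E\sum_t\delta_t(1+\Delta_t)\le C\Lambda^5\sqrt{LH(\mathbb EU+1/T)}\le C\Lambda^5(L+H\,\mathbb EU). \tag{14}$$

*Step 3: Rejected outcomes.* Suppose that an EN is first rejected in state $z$. Some meter $u_j$, with $j$ at most the level of $z$, has then reached 1. Therefore $r_z\le\sqrt\Lambda\,2^{-j/2}\le\sqrt\Lambda\,U$.

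Rejected outcomes never enter $\mathcal F_t$. At this and every later use of the EN, $\mathbb E[x_t\mid\mathcal F_t]=\mu_G(z)$, which is within $2r_z$ of $\hat\theta_z$ by (7).

The synthetic outcomes follow the $\tilde G$-chain from $z$. By (7) and a union bound over at most $H$ ENs and $L$ steps, all their conditional means are within $4r_z$ of the corresponding $\hat\theta_z$, except with probability $T^{-7}$. Consequently,

$$\mathbb E\sum_t(x_t-\tilde x_t)\le6\sqrt\Lambda\,H\,\mathbb EU+1.$$

Adding this to (12) and using (14) proves the lemma. ∎

## Appendix D: Proof of Theorem 1

If $T<(S+D)L\Lambda^6$, the trivial bound $R(T)\le(1+\bar y)T$ suffices. Otherwise $L\le H\le T$ and $S\le T$.

Replace each $G_i$ by its mixture with the uniform law, giving the latter weight $T^{-2}$. A policy uses at most $T$ ENs, so under the natural coupling its run changes with probability at most $1/T$. Its expected cost changes by at most $1+\bar y$. We may thus assume that $G\in\mathcal G^S$.

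*Step 1: Confidence sets.* Theorem 1 of [13] states the following. Suppose the $\varepsilon_v$ are conditionally centred and $\frac12$-sub-Gaussian, the $\phi_v$ are predictable, and $\Sigma=I+\sum_v\phi_v\phi_v^\top$. With probability at least $1-\delta$, at all times,

$$\Big\|\sum_v\varepsilon_v\phi_v\Big\|_{\Sigma^{-1}}^2\le\frac12\ln\frac{\sqrt{\det\Sigma}}\delta .$$

Identity (10) holds under any mobility law. We can therefore apply this result to the accepted outcomes in each cell, with $\delta=T^{-5}$ and $\det\Sigma_c\le(1+T)^p$.

Let $w$ be given by Lemma 1. In $\|\Sigma_c^{-1}b_c-w\|_{\Sigma_c}$, regularization contributes at most 6 and approximation error at most 1, so this norm is at most $\beta$. There are at most $T^3$ cells. Hence $G$ satisfies (4) in every block, except with probability $T^{-2}$. Blocks in which it fails contribute at most $C$ to the regret.

*Step 2: The meters.* In one block, let $a\le2$ be the amount that cell $c$ adds to its meter. For positive semidefinite $M$ we have $\det(I+M)\ge1+\operatorname{tr}M$. So the update raises $\ln\det\Sigma_c$ by at least $\ln(1+a)\ge a/2$.

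Over all blocks, each cell thus contributes at most $2p\ln(1+T)\le C\Lambda^3$. Index the blocks by $e$. Lemma 1 gives, on every run,

$$\sum_eU_e\le\sum_{j\le\log_2L}2^{-j/2}\cdot CS\Lambda^{3/2}2^{j/2}\cdot\Lambda^3\le CS\Lambda^{11/2}. \tag{15}$$

*Step 3: The forecast error.* Run Algorithm 1 and an arbitrary competing policy on the same trace, with independent copies of the loads and outcomes. Let $\mathcal H_t$ contain $h_t$ and both policies' real outcomes and randomness before task $t$.

Fix a block in which $G$ satisfies (4), and condition on $\mathcal H_{t_0}$. Let $D_e$ be the divergence between the conditional laws, under $P$ and $Q$, of the rest of the block's trace. Everything else is generated from the trace by the same causal rules, so the joint laws also have divergence $D_e$. The chain rule gives $\sum_e\mathbb ED_e\le D$.

Let $\sigma_t$ record all real outcomes of the algorithm, including the discarded ones. Define

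$$Y_t=\sum_{t_0\le v<t}f_v+V_t^G(h_t,\sigma_t),$$

and define $Y_t^*$ likewise for the competitor. By (3), both are submartingales under $Q$. Also $Y_{t_0}=V_{t_0}^G(h_{t_0},\mathbf 0)$, because previously used ENs have left.

Split the planned tasks into $k\le2H/L$ windows of length at most $L$, with endpoints $t_0=\tau_0<\dots<\tau_k=t_1+1$. Put

$$\Xi_l=(Y-Y^*)_{\tau_{l+1}}-(Y-Y^*)_{\tau_l},\qquad \varphi_l=\mathbb E_Q[Y_{\tau_{l+1}}-Y_{\tau_l}\mid\mathcal H_{\tau_l}].$$

Lemma 2(a) gives $|\Xi_l|\le CL$. It also gives $0\le\varphi_l\le CL$. To see the upper bound, compare with the optimal policy for (3), started from the same state and run on the same trace; its process $Y$ is a martingale. Hence $\Phi=\sum_l\varphi_l$ lies in $[0,CH]$.

We have $\mathbb E_Q[\Xi_l\mid\mathcal H_{\tau_l}]\le\varphi_l$. Apply Pinsker's inequality in each window, followed by the Cauchy–Schwarz inequality and the chain rule. Using $Y_{t_0}-Y_{t_0}^*\le L$, we obtain

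$$\mathbb E_P\sum_{t=t_0}^{t_1}(f_t-f_t^*)\le L+\mathbb E_P\Phi+CL\sqrt{kD_e}\le\mathbb E_P\Phi+C(L+HD_e). \tag{16}$$

For a random variable $Z\in[0,b]$, applying (9) with $g=\pm Z/b$ gives

$$\mathbb E_PZ\le2\mathbb E_QZ+bD_e,\qquad \mathbb E_QZ\le2\mathbb E_PZ+2bD_e. \tag{17}$$

By telescoping, $\mathbb E_Q\Phi$ equals the left side of Lemma 3. Apply the first inequality of (17) to $\Phi$, then Lemma 3, then the second inequality of (17) to $U_e\le7$. This bounds (16) by

$$C\Lambda^5\big(L+H\,\mathbb E_PU_e+HD_e\big).$$

*Step 4: Summation.* There are at most $2T/H$ blocks, and the initial local tasks of each add at most $CL$. By (15),

$$R(T)\le C\Lambda^5\Big(\frac{LT}H+H(S+D)\Lambda^6\Big)\le C\Lambda^8\sqrt{(S+D)LT}.$$

Since $\Lambda\le C\ln T$, the theorem follows. ∎

## Appendix E: Proof of Theorem 2

Put $L'=\lfloor L/2\rfloor$, and let local execution always cost $1/2$. *Savings* are measured relative to executing everything locally. Tasks left over by the constructions have no ENs. We use the first construction when $D\le S$ and the second when $D>S$.

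*Unknown population.* Use $k=\min\{S,\lfloor T/(2L')\rfloor\}$ periods of length $\tau=\lfloor T/k\rfloor\ge2L'$. In period $i$, one EN with label $i$ arrives at every task. It stays for $L'$ tasks or until the period ends, and it has no communication cost. This trace is deterministic, and $Q=P$.

Call an EN *good* if its load is $1/4$ and *bad* if its load is $3/4$. For a stopping rule that uses one EN between 1 and $L'$ times, let $a$ and $b$ be its expected numbers of uses on a good and a bad EN. Let $\rho$ be the maximum of $a/b$ over the finitely many deterministic rules.

Consider the rule that stops once the ones outnumber the zeros, or after $L'$ uses. On a bad EN it has $b\le2$. On a good EN the ones never take the lead with probability $2/3$, so $a\ge2L'/3$. Hence $\rho\ge L'/3$.

Put $\epsilon=\frac1{30}\sqrt{L'/\tau}$. Each label has an unknown sign, and its ENs are good with probability $\pi_\pm$, where

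$$\frac{\pi_\pm}{1-\pi_\pm}=\frac{1\pm\epsilon}{\rho}.$$

Take any policy and any EN, and condition on the other ENs' loads and outcomes and on the policy's randomness. The EN is then either unused or governed by a stopping rule. Its expected saving is

$$\tfrac14\big(\pi_\pm a-(1-\pi_\pm)b\big)\le\pm\tfrac\epsilon4(1-\pi_\pm)b. \tag{18}$$

So the expected saving in a period is at most $\pm\frac\epsilon4\mathbb E_\pm J$, where $J\le\tau$ counts its tasks sent to bad ENs.

Under the minus sign, an informed policy saves 0 by staying local. Under the plus sign, it repeatedly applies the maximizing rule to the newest EN while at least $L'$ tasks remain. Each cycle attains equality in (18) and has expected length $(2+\epsilon)(1-\pi_+)b$. The cycles cover at least $\tau/2$ tasks, so Wald's identity gives a saving of at least $\epsilon\tau/20$.

Fix the signs of the other periods. Even if all loads were revealed, the divergence between the two signs would be at most

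$$\tau\,\frac{(\pi_+-\pi_-)^2}{\pi_+(1-\pi_+)}\le\frac{4\tau\epsilon^2}\rho\le\frac1{75}.$$

By Pinsker's inequality, the total variation distance is at most $1/10$. The policy's shortfalls in this period under the two signs therefore sum to at least

$$\frac{\epsilon\tau}{20}-\frac\epsilon4(\mathbb E_+J-\mathbb E_-J)\ge\frac{\epsilon\tau}{40}.$$

Averaging over all sign vectors, some $G$ has $R(T)\ge k\epsilon\tau/80$. This is at least a universal constant times $\min\{T,\sqrt{SLT}\}$.

*Unknown mobility.* Now $D>S\ge1$, and every load is uniform on $\{1/4,3/4\}$. Use $k=\min\{\lfloor D\rfloor,\lfloor T/(2L')\rfloor\}$ periods. Each has $w=\lfloor T/(2L'k)\rfloor$ windows of $2L'$ tasks.

Each window has $L'$ new ENs. The $l$-th is accessible at the window's $l$-th task, with communication cost $1/32$. One independent coin per window is revealed when the second half begins. On heads, the $l$-th EN is accessible again at task $L'+l$ with no communication cost. On tails, no EN returns.

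In each period, heads has probability $1/2\pm\epsilon$, with an unknown sign and $\epsilon=1/(8\sqrt w)$. Let $Q$ be the uniform mixture over the $2^k$ sign vectors. Then $\mathrm{KL}(P\|Q)\le k\ln2\le D$ for each of them.

Using an EN at its first contact loses $1/32$ in expectation. With probability $1/2$ the outcome is 0, and a second use then saves $1/8$. In every other case, the best saving at the second contact is 0. A first use is therefore worth at most

$$-\frac1{32}+\frac{1/2\pm\epsilon}{16}=\pm\frac\epsilon{16},$$

and this value is attainable. An informed policy saves $\epsilon wL'/16$ in a plus period and 0 in a minus period. Any policy saves at most $\pm\frac\epsilon{16}\mathbb E_\pm J$, where $J\le wL'$ now counts its uses at first contact.

With the other signs fixed, the divergence between the two signs is at most $22w\epsilon^2$, so the total variation distance is at most $1/2$. The two shortfalls sum to at least $\epsilon wL'/32$. Averaging over signs, some $P$ has $R(T)\ge kL'\sqrt w/512$. This is at least a universal constant times $\min\{T,\sqrt{DLT}\}$.

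Since $\max\{S,D\}\ge(S+D)/2$, the two constructions prove the theorem. ∎
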